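\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\textbf{PANEL COINTEGRATION WITH LATENT TRENDS AND UNRESTRICTED CROSS-SECTIONAL DEPENDENCE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider inference on the slope of a panel cointegrating regression with unobserved global stochastic trends when nothing is known about the dependence between units. The error of a unit may be correlated with the other errors, with the trends, and with the regressors of every unit. We propose a test that randomly rotates a few Fourier coefficients of the data. It estimates no long-run covariance, and it is asymptotically exact both for fixed $n$ and for $n=o(T^2)$. The minimax rate for the slope is shown to be $T\sqrt{\min\{n,T+n/d\}}$, where $d$ measures the strength of the dependence, and our confidence set attains it without knowledge of $d$. When $n/T\to0$, a weighted version of the test matches the local power of an oracle who observes the trends and knows all covariances, however strongly the errors are correlated. No test can do so when $n/T$ is bounded away from zero.

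\vspace*{.2in}\noindent\textit{JEL Classification}: C12; C13; C33
\end{abstract}

\section{Introduction}

The subject of this paper is inference on a long-run relation in a large panel whose units are linked in unknown ways. We work in the model of Bai, Kao and Ng (2009), hereafter BKN. The regressors are I(1) and endogenous, and the regression error contains latent I(1) trends. We show that exact and optimal inference is possible with no model for the cross-sectional dependence that remains after the trends are removed.

BKN introduced global trends because independence across units is not credible for economic time series. Their continuously updated (Cup) estimators are $\sqrt nT$ consistent and mixed normal after bias correction. That distribution theory, however, assumes that the remaining errors $u_{it}$ are independent across $i$. They impose independence because the nuisance parameters would otherwise be hard to estimate. Indeed, full modification would then involve $n\times n$ long-run covariance matrices linking each error to the regressors of all units.

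The assumption is costly. It excludes spillovers through trade or geography. As we show in Section 2, it even forces the trends to be almost exogenous for almost all units. Cointegration across units, which Banerjee et al.\ (2004) identified as a threat to panel methods, is not covered either.

Other approaches restrict either the width of the panel or the dependence. System estimators allow general dependence but hold $n$ fixed.\footnote{See Groen and Kleibergen (2003) and Mark et al.\ (2005). For stationary panels, Driscoll and Kraay (1998) give robust standard errors, and Bai et al.\ (2021) give feasible GLS under sparsity.} Huang et al.\ (2021) add latent groups and stationary factors to the BKN model. Peng et al.\ (2021) allow general factors, with weakly dependent errors that are independent of the regressors. Chudik et al.\ (2025) allow $n$ to grow almost as fast as $T^2$, with stationary factors and independent idiosyncratic shocks.\footnote{Ng and Gospodinov (2026) obtain the rate $\sqrt nT$ from cross-section regressions in time-compressed data, starting from independent units. Gao et al.\ (2025) develop limit theory for high-dimensional linear processes with weak or strong dependence, including unit root panels.} We know of no procedure that is valid with growing $n$, latent trends, endogenous regressors and unrestricted dependence, and of no result on the precision attainable in that setting.

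We give three results. The first is a test whose rejection probability under the null tends to its nominal level whatever the dependence (Theorem 1). Its statistic may have a normal limit, a mixed normal limit, or no limit at all. The second is the minimax rate, together with a confidence set that adapts to it (Theorems 2 and 3). The rate $\sqrt nT$ survives arbitrary dependence if and only if $n=O(T)$. The third is that when $n/T\to0$, which includes the range that BKN consider, ignorance of the trends and of the error covariance costs no local power (Theorem 4). That range cannot be enlarged.

The method rests on two facts. On low-frequency Fourier coefficients, integration acts as a known \emph{skew-symmetric} matrix. Endogeneity, within and between units, shifts the pooled cross-product of those coefficients by a multiple of the \emph{identity}. The shift therefore cancels from the score and never has to be estimated. The remaining fluctuation has an unknown law, but that law is invariant under the rotations that fix the trends and their innovations.\footnote{Inference from a few low-frequency averages follows M\"uller and Watson (2008); see Hwang and Sun (2018) for cointegration, and Corbae et al.\ (2002) for Fourier transforms of I(1) data. Rotation tests for Gaussian data are described by Langsrud (2005), and randomization under approximate symmetry by Canay et al.\ (2017).}

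Section 2 states the model. Section 3 develops the test and its optimality. Section 4 deals with an unknown number of trends and with weak trends. Section 5 concludes. Proofs are in the appendix.

\section{The Model}

Let $y_t,x_{1t},\dots,x_{kt},u_t$ be $n\times1$ vectors that stack the units. The model is
\begin{equation}\label{model}
y_t=\mu_0+\rho t+\sum_{a=1}^kx_{at}\beta_a+\Lambda F_t+u_t,\qquad \Delta x_{at}=\mu_a+\varepsilon_{at},\qquad \Delta F_t=\eta_t ,
\end{equation}
where $F_t$ is an unobserved $r\times1$ vector, $r\ge0$. This is the BKN model with incidental intercepts and trends. The loadings, the vectors $\mu_0,\mu_a,\rho$ and the initial values are nonrandom. We observe $(y_t,x_{at})$ for $-T_0<t\le T$, where $0\le T_0\le T$. The dates $t\le0$ form a training sample, which is used only to choose weights and may be empty.

We write $\|A\|$ for the Frobenius norm, $\|A\|_2$ for the operator norm, $s_j(A)$ for the $j$th largest singular value, and $\langle A,B\rangle=\tr(AB')$. Orders of matrices refer to $\|\cdot\|$. The matrix $M_A$ projects off the columns of $A$. The letters $c$ and $C$ denote positive constants free of $n$ and $T$. Limits are taken as $T\to\infty$ with $k$ and $r$ fixed. Everything else, including $n$, may vary with $T$, so our results are uniform over the models that satisfy the assumptions.

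\begin{assu}
$n>r$, the eigenvalues of $\Lambda'\Lambda/n$ lie in $[c,C]$, and the long-run covariance of $\eta_t$ is normalized to $I_r$.
\end{assu}

\begin{assu}
$w_t=(u_t',\varepsilon_{1t}',\dots,\varepsilon_{kt}',\eta_t')'=\sum_{j\ge0}\Psi_jv_{t-j}$, where $v_t$ is i.i.d.\ of any finite dimension, with mean zero and identity covariance.
\begin{enumerate}
\item[(a)] The rows $\psi_{ij}$ of $\Psi_j$ satisfy $\sum_j(1+j)\|\psi_{ij}\|\le C$ for each $i$.
\item[(b)] $E(\xi'v_t)^4\le C\|\xi\|^4$ for all vectors $\xi$.
\item[(c)] $\var(v_t'Hv_t)\le\nu_T\|H\|^2$ for all $H$ of rank at most $n$, where $\nu_T=o(T)$.
\end{enumerate}
\end{assu}

Part (a) is a short-memory condition on each series taken alone. It says nothing about how the series are related. In particular, $u_t$ may contain any number of stationary factors of any strength. Part (c) holds with $\nu_T=O(1)$ if $v_t$ consists of independent blocks of bounded size. By (b) and the singular value decomposition it always holds with $\nu_T=Cn$, so it is no restriction when $n/T\to0$.

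Let $B_u,B_1,\dots,B_k,B_\eta$ be the row blocks of $\sum_j\Psi_j$, and let $B$ stack all of them except $B_\eta$. Then $\|B\|\le C\sqrt n$ and $B_\eta B_\eta'=I_r$. Put
\[
B^\circ=B(I-B_\eta'B_\eta),\qquad \Omega=B^\circ B^{\circ\prime},
\]
with blocks $B_u^\circ,B_a^\circ$ and $\Omega_{uu},\Omega_{aa}$. Thus $\Omega$ is the long-run covariance of all errors and regressor innovations given $\eta_t$. The next assumption is used for power and is not needed for validity.

\begin{assu}
The smallest eigenvalue of $\Omega$ is at least $c$.
\end{assu}

To see how much independence assumes, suppose that the $u_{it}$ are independent across $i$. Then $\|B_u\|_2=O(1)$, and the squared long-run covariances between the $n$ errors and $\eta_t$ add up to $\|B_uB_\eta'\|^2=O(1)$. Trends that are endogenous for a positive fraction of units are therefore ruled out. Such trends, which appear in the simulations of BKN, are allowed here.

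\section{Estimation and Inference}

\subsection{The rotation argument when $F$ is observed}

Fix an even integer $m\ge2r+4$. Let $\varphi_t\in\mathbb R^m$ stack the pairs $\sqrt2(\cos(2\pi jt/T),\sin(2\pi jt/T))'$ for $j=1,\dots,m/2$. For a vector series $z_t$, define
\[
[z]=\frac1{\sqrt T}\sum_{t=1}^T\varphi_tz_t',\qquad
K=\bigoplus_{j=1}^{m/2}\frac1{2\pi j}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad E_a=\frac1TK^{-1}[x_a].
\]
The transform removes constants and maps a linear trend to a multiple of $\tau=-T^{-2}\sum_tt\varphi_t$. Put $\kappa=K^{-1}\tau$, $V=[v]$ and $\zeta=VB_\eta'$. Lemma A.1 shows that $\kappa\to\varphi_0$ and that, apart from multiples of $\kappa$,
\[
[u]\approx VB_u',\qquad E_a\approx VB_a',\qquad T^{-1}K^{-1}[F]\approx\zeta .
\]
If $F$ is observed, we can thus approximate the matrix $M=M(\zeta)$ that projects off $(\varphi_0,K\varphi_0,\zeta,K\zeta)$. At the true slope, the least squares score is proportional to $\langle MKE_a,[u]\rangle$. We compare it with the values obtained after rotating $E_a$ and $[u]$ together.

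Let $\Xi_1,\dots,\Xi_R$ be independent $m\times m$ standard normal matrices, drawn independently of the data. Set $O_0=I$ and
\begin{equation}\label{rot}
O_j=\text{orthogonal polar factor of }(I-M)+M\Xi_jM\quad(j\ge1),\qquad A_j=O_j'MKO_j\quad(j\geq0).
\end{equation}
For $j\ge1$, $O_j$ is a uniformly distributed orthogonal map on the range of $M$ and the identity on its complement. Since $K$ is skew-symmetric, $\tr A_j=0$. Also $A_j\zeta=0$ and $\zeta'A_j=0$. The rotated scores are therefore close to quadratic forms of the following kind.

\begin{prop}
Let $V$ have independent $N(0,1)$ entries. Let $H_1,\dots,H_k$ satisfy $B_\eta H_a=0$, $H_aB_\eta'=0$ and $\sum_a\|H_a\|^2=1$. Put $X_{ja}=\tr(A_jVH_aV')$ and $X_j=\max_a|X_{ja}|$. Then $X_0,\dots,X_R$ are exchangeable. Moreover $P(|X_0-X_1|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly in the $H_a$ and their dimension.
\end{prop}

\subsection{Unobserved $F$ and the rotation test}

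Take a pilot value $\tilde\beta$ and a $(k+1)n\times n$ weight matrix $W$. The default weight is $W=(I_n,0)'$. To test $\beta=b$ at level $\alpha\in(0,1)$, with $(R+1)\alpha$ an integer, proceed as follows.
\begin{enumerate}
\item Let $\hat F$ and $\hat\Lambda$ be the first $r$ left and right singular vectors of $M_\tau[y-x\tilde\beta]$.
\item Let $\hat M$ project off $(\tau,\kappa,\hat F,K^{-1}\hat F)$. Form $\hat O_j$ and $\hat A_j$ from $\hat M$ as in \eqref{rot}.
\item With $\hat U(b)=\hat M[y-xb]M_{\hat\Lambda}$ and $Z(b)=(\hat U(b),E_1,\dots,E_k)$, compute
\[
S_{ja}(b)=\langle \hat MK\hat O_jE_a,\ \hat O_jZ(b)W\rangle,\qquad S_j(b)=\max_a|S_{ja}(b)| .
\]
\item Reject if at most $(R+1)\alpha$ of the indices $j=0,\dots,R$ have $S_j(b)\ge S_0(b)$.
\end{enumerate}
Let $\mathcal C$ be the set of values that are not rejected. The scale of the score, which is never estimated, is $\sigma$, where
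\[
\sigma^2=\sum_a\|H_a\|^2,\qquad H_a=B_a^{\circ\prime}W'JB^\circ,\qquad J=\mathrm{diag}(M_\Lambda,I_{kn}).
\]

\begin{thm}
Suppose Assumptions 1 and 2 hold. Let $W$ be any function of the training sample with $\|W\|_2\le C$ and $T\sigma/n\overset p\to\infty$. Let the pilot be either the tested value $b$ or an estimator with $\tilde\beta-\beta=O_p(1/T)$. Then
\[
P(\beta\in\mathcal C)\longrightarrow1-\alpha .
\]
\end{thm}

For the default weight, $\sigma^2=\sum_a\tr(\Omega_{aa}M_\Lambda\Omega_{uu}M_\Lambda)$. If $\Omega_{uu}\ge cI$ and $\tr(M_\Lambda\Omega_{aa})\ge cn$ for some $a$, then $\sigma^2\ge c^2n$, and the condition on $\sigma$ holds whenever $n=o(T^2)$. This includes fixed $n$. It also includes regressors that are cointegrated across units, since $\Omega_{aa}$ may have rank one. Confidence sets for single coefficients follow by projection.

\subsection{The optimal rate}

From now on the pilot is a low-frequency version of the Cup estimator: $\tilde\beta$ minimizes the distance from $M_\tau[y-xb]$ to the matrices of rank at most $r$.

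\begin{prop}
Under Assumptions 1--3, if $n\to\infty$ then $\tilde\beta-\beta=O_p(1/T)$.
\end{prop}

With this pilot, $S_{ja}(b)$ is affine in $b$. Let $\hat\beta$ solve $S_{0a}(b)=0$ for all $a$.

Under strong dependence the default weight may give only the rate $T$. A simple device repairs this. Take $T_0=q=\lfloor\min(n,T)/(2k+2)\rfloor$, and let $P$ be the $n\times n$ matrix that projects off all training vectors $y_t,x_{at}$, $t\le0$. Its rank is at least $n/2$. The training vectors approximately span the directions in which the dependence is strongest, so $P$ removes those directions.\footnote{For independent Gaussian vectors this is the principle of the randomized range finder of Halko et al.\ (2011). Here it has to control a long-run covariance, using serially dependent data that contain latent trends.}

Let $d\ge1$ be any upper bound on $\min\{\|\Omega_{uu}\|_2,\max_a\|\Omega_{aa}\|_2\}$, and define
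\[
n^*=\min\{n,\ T+n/d\}.
\]
Weak dependence of either the errors or the regressors gives $d=O(1)$. The value $d=Cn$ is always admissible.

\begin{thm}
Suppose Assumptions 1--3 hold, $n\to\infty$ and $n=o(T^2)$. Take $W=(P,0)'$. Then $P(\beta\in\mathcal C)\to1-\alpha$, $\hat\beta$ exists and lies in $\mathcal C$ with probability tending to one, and
\[
\sup_{b\in\mathcal C}\|b-\beta\|=O_p\Big(\frac1{T\sqrt{n^*}}\Big).
\]
\end{thm}

The procedure does not use $d$, and knowing $d$ would not improve the rate. Let $\mathcal P(d)$ be the set of models with $\|\Omega\|_2\le d$ that satisfy Assumptions 1--3 for given $c\le1$, $C\ge3$ and $\nu_T\ge2$.

\begin{thm}
Let $r<n\le T^2$ and $d\ge1$. There is $c_0>0$ such that every sequence of estimators $\check\beta$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\mathcal P(d)}P\Big(\|\check\beta-\beta\|\ge\frac{c_0}{T\sqrt{n^*}}\Big)\ge\frac13 .
\]
\end{thm}

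With no bound on the dependence, the optimal rate is therefore $\sqrt nT$ when $n\le T$ and $T^{3/2}$ when $n>T$.

\subsection{Efficiency}

Let $k=1$ and $\Theta=\Omega^{-1}$. Write $\Theta_{uu}$ for the leading $n\times n$ block of $\Theta$, and put $\mathcal I=\tr(\Theta_{uu}\Omega_{11})$. We assume here that $\|\Omega_{11}\|_2\le C$. The regressor may then load on $F_t$, but it has no other pervasive trend. The errors may still be strongly dependent.

Our benchmark is an oracle who faces i.i.d.\ Gaussian $w_t$, observes $F$, and knows the covariance of $w_t$. Conditionally on $x$ and $F$, the oracle has a Gaussian linear model with unknown coefficients $(\beta,\mu_0,\rho,\Lambda)$ and error covariance $\Theta_{uu}^{-1}$, so the GLS test is optimal. Its information is $\tr(\Theta_{uu}x'M_{(1,t,F)}x)$, where $x$ is $T\times n$. After division by $T^2\mathcal I$, this has conditional variance $O(1/n)$ given $F$, and its conditional mean converges in law to
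\[
\mathcal V=E\Big(\int_0^1Q^2\ \Big|\ \mathbb B_\eta\Big).
\]
Here $\mathbb B_\eta$ is the Brownian limit of $F$, and $Q$ is the residual from projecting an independent standard Brownian motion on a constant, a linear trend and $\mathbb B_\eta$. When $T\sqrt{\mathcal I}(\beta-b)\to\theta$, the power of the oracle's two-sided test thus tends to
\[
\pi(\theta)=P\big(|\mathcal Z+\theta\sqrt{\mathcal V}|>z_{\alpha/2}\big),
\]
where $\mathcal Z$ is an independent standard normal variable and $z_\alpha$ is its upper $\alpha$ quantile. If $r=0$, then $\mathcal V=1/15$.

When $n/T\to0$ we can choose $h$ and $L$ with $h\to\infty$, $L/n\to\infty$ and $T_0=hL+1=o(T)$. Compute $\tilde\beta$ and $\hat\Lambda$ on the training sample. Let $\hat u_t$ be the detrended values of $M_{\hat\Lambda}(y_t-x_t\tilde\beta)$, and $\hat\varepsilon_t$ the demeaned values of $\Delta x_t$. For each of $L$ consecutive blocks of $h$ dates, let $\hat z_l$ be the block sum of $h^{-1/2}(\hat u_t',\hat\varepsilon_t')'$. Put $\hat\Omega=L^{-1}\sum_l\hat z_l\hat z_l'$. Obtain $\hat\Theta$ from $\hat\Omega$ by replacing each eigenvalue $\lambda$ with $1/\max(\lambda,c)$, where $c$ is any constant for which Assumption 3 holds.

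\begin{thm}
\begin{enumerate}
\item[(a)] Suppose Assumptions 1--3 hold, $\|\Omega_{11}\|_2\le C$, $n\to\infty$ and $n/T\to0$. Let $W$ be the first $n$ columns of $\hat\Theta$. Then $P(\beta\in\mathcal C)\to1-\alpha$. If $T\sqrt{\mathcal I}(\beta-b)\to\theta$, then
\[
\lim_{R\to\infty}\lim_{m\to\infty}\lim_{T\to\infty}P(b\notin\mathcal C)=\pi(\theta).
\]
\item[(b)] Suppose $n\ge c_1T$ with $c_1>0$, where $T$ is now the whole sample length. Let $\mathcal G$ be the set of models in which $r=0$, $u_t$ and $\varepsilon_t$ are independent Gaussian white noises, $\Omega_{11}=I$, and the eigenvalues of $\Omega_{uu}$ lie in $[1/2,2]$. There is $\gamma<1$, depending only on $c_1$, with the following property. For any tests of $\beta=b$ with asymptotic level $\alpha$ uniformly over $\mathcal G$, and any $\theta>0$, some sequence in $\mathcal G$ has $T\sqrt{\mathcal I}(\beta-b)\to\theta$ and power at most $\Phi(\gamma\theta/\sqrt{15}-z_\alpha)+o(1)$.
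\end{enumerate}
\end{thm}

Here $\Phi$ is the standard normal distribution function. The bound in (b) is below $\pi(\theta)$ for large $\theta$. Hence $n/T\to0$ is the exact condition under which the oracle can be matched.

\section{Further issues}

\subsection{Unknown number of trends}

Suppose only a bound $r\le\bar r$ is known, and take $m\ge2\bar r+4$. Let $\hat r$ be the smallest $j$ such that $M_\tau[y-xb]$ is within distance $\sqrt{nT}$ of a matrix of rank $j$. Here $b$ is the tested value when that value serves as pilot, and the distance is minimized over $b$ in the setting of Proposition 2. In both cases $P(\hat r=r)\to1$, at $b=\beta$ in the first; see the proof of Proposition 2. Theorems 1, 2 and 4(a) therefore hold with $\hat r$ in place of $r$ for these pilots. Stationary factors need not be counted, because they are part of $u_t$.

\subsection{Weak trends}

Weak factors can bias least squares (Armstrong et al., 2022), and our exactness result uses Assumption 1. The optimal rate does not. Let $\Lambda$ be any $n\times r$ matrix, possibly of deficient rank, so that $r$ is only an upper bound. Let $F_t$ be any sequence, possibly dependent on all the shocks. Let $\bar\beta$ minimize the sum over $a$ of the distances from the skew-symmetric part of $E_aP[y-xb]'$ to the matrices of rank at most $2r+6$.

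\begin{prop}
Suppose Assumptions 2 and 3 hold with $\eta_t$ deleted from $w_t$, so that $\Omega=BB'$. If $m\ge4r+14$ and $n\to\infty$, then $\bar\beta-\beta=O_p(1/(T\sqrt{n^*})+1/T^2)$.
\end{prop}

\section{Conclusion}

Cross-sectional independence can be removed from the theory of panel cointegration with global trends. A rotation test is asymptotically exact under arbitrary dependence, and its confidence set shrinks at the minimax rate. Ignorance of the error covariance costs nothing when $n/T\to0$. In the worst case it costs a constant factor when $n$ and $T$ are comparable, and unrestricted dependence caps the rate at $T^{3/2}$ in wider panels. These results are asymptotic and keep the number of trends fixed. We have not studied the finite-sample choice of $m$.

\appendix
\section*{Appendix}
\renewcommand{\thelem}{A.\arabic{lem}}

For $T>m$ we have $\sum_t\varphi_t=0$ and $T^{-1}\sum_t\varphi_t\varphi_t'=I$, so $VB'=O_p(\sqrt n)$. The matrix $K$ has $m$ distinct eigenvalues, and $\varphi_0$ is orthogonal to none of its eigenvectors. Hence
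\begin{equation}\label{krylov}
\varphi_0,K\varphi_0,\dots,K^{m-1}\varphi_0\quad\text{are linearly independent.}
\end{equation}
In particular $(\varphi_0,K\varphi_0,\zeta,K\zeta)$ has rank $2r+2$ at $\zeta=(K^2\varphi_0,K^4\varphi_0,\dots,K^{2r}\varphi_0)$, and therefore at almost every $\zeta$.

\paragraph{Proof of Proposition 1.}
The matrix $V^\circ=V(I-B_\eta'B_\eta)$ is independent of $\zeta$, and its law is invariant under left multiplication by orthogonal matrices. Given $\zeta$, let $O$ be an independent copy of $O_1$. Then $(O_jV^\circ)_j$ has the law of $(O_jOV^\circ)_j$, and $O,O_1O,\dots,O_RO$ are i.i.d. Each $X_j$ is the same function of $O_jV^\circ$, so the $X_j$ are exchangeable.

By \eqref{krylov}, the null space of $M$ is not invariant under $K$, so $MK(I-M)\ne0$. Let $A_j^+$ and $A_j^-$ be the symmetric and skew-symmetric parts of $A_j$. Then $MA_j^\pm(I-M)=\frac12O_j'MK(I-M)$ and $\|A_1^\pm\|=\|A_0^\pm\|$. The range of $M$ has dimension at least two. It follows that, almost surely,
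\begin{equation}\label{gap}
\gamma_0=\min_\pm\ \inf_{\lambda\in\mathbb R}\|A_0^\pm+\lambda A_1^\pm\|>0 .
\end{equation}
The law of $\gamma_0$ depends only on $m$ and $r$. Given $(\zeta,\Xi_1)$, each $X_{ja}$ has mean zero and variance at most $C\|H_a\|^2$. For every real $\lambda$ and all $a,l$,
\[
\var(X_{0a}+\lambda X_{1l})=2\sum_\pm\|A_0^\pm\otimes H_a^\pm+\lambda A_1^\pm\otimes H_l^\pm\|^2\ge2\gamma_0^2\|H_a\|^2 .
\]
If $|X_0-X_1|\le\epsilon^3$, then one of three events occurs:
\begin{enumerate}
\item[(i)] $|X_{0a}|\le\epsilon$ for the $a$ with the largest $\|H_a\|$;
\item[(ii)] $|X_{0a}|>\epsilon$ for some $a$ with $\|H_a\|\le\epsilon^2$;
\item[(iii)] $|X_{0a}\pm X_{1l}|\le\epsilon^3$ for some $l$ and some $a$ with $\|H_a\|>\epsilon^2$.
\end{enumerate}
Event (ii) has probability at most $C\epsilon^2$ by Chebyshev's inequality. Carbery and Wright (2001) show that a nonzero polynomial $f$ of degree two in any number of Gaussian variables satisfies $P(|f|\le\epsilon(Ef^2)^{1/2})\le C\sqrt\epsilon$, with $C$ absolute. So (i) and (iii) have conditional probability at most $C\sqrt{\epsilon/\gamma_0}$. Dominated convergence completes the proof. \qed

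\begin{lem}
Under Assumption 2, $\kappa=\varphi_0+O(1/T)$. There are random vectors $g_u=O_p(\sqrt n)$, $g_a$ and $g_\eta$ such that
\begin{gather*}
[u]=VB_u'+\kappa g_u'+O_p(\sqrt n/T),\qquad E_a=VB_a'+\kappa g_a'+O_p(\sqrt n/T),\\
T^{-1}K^{-1}[F]=\zeta+\kappa g_\eta'+O_p(1/T).
\end{gather*}
\end{lem}

\begin{proof}
As in Phillips and Solo (1992), write $w_t=(\sum_j\Psi_j)v_t-\Delta\tilde w_t$. By Assumption 2(a), each coordinate of $\tilde w_t$ satisfies
\begin{equation}\label{bn}
E\Big(\sum_t\omega_t\tilde w_{it}\Big)^2\le C\sum_t\omega_t^2\quad\text{for all weights }\omega_t .
\end{equation}
Summation by parts gives
\[
[\Delta\tilde u]=T^{-1/2}\varphi_0(\tilde u_T-\tilde u_0)'-T^{-1/2}\sum_{t=0}^{T-1}(\varphi_{t+1}-\varphi_t)\tilde u_t',
\]
and the last term is $O_p(\sqrt n/T)$ by \eqref{bn}. Comparison with an integral gives $\sum_{t=s}^T\varphi_t=TK(\varphi_s-\varphi_0)+O(1)$ uniformly in $s$. Summing over $s$ shows that $\kappa=\varphi_0+O(1/T)$, which proves the claim for $[u]$.

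Next, $x_{at}$ equals a constant plus $\mu_at+B_a\sum_{s=1}^tv_s-\tilde\varepsilon_{at}$. The drift contributes an exact multiple of $\kappa$ to $E_a$. The random walk contributes $VB_a'-\varphi_0(T^{-1/2}\sum_sB_av_s)'+O_p(\sqrt n/T)$. The last term contributes $O_p(\sqrt n/T)$. The same argument applies to $F$.
\end{proof}

The next lemma uses Lindeberg's replacement method for multilinear forms, as in Rotar' (1979).

\begin{lem}
Let $H_a$ be nonrandom, of rank at most $n$, with $\|H_a\|\le1$. Put $G_a=VH_aV'-(\tr H_a)I$. Under Assumption 2, $E\|G_a\|^2\le C$. At each argument, the characteristic function of $(\zeta,G_1,\dots,G_k)$ differs by $o(1)$ from its value for Gaussian $v_t$, uniformly in the $H_a$.
\end{lem}

\begin{proof}
Write $VH_aV'=T^{-1}\sum_{s,t}\varphi_s\varphi_t'\,v_s'H_av_t$. The terms with $s=t$ sum to a matrix with mean $(\tr H_a)I$ and variance $O(\nu_T/T)$, or $O(1/T)$ in the Gaussian case. After they are removed, a fixed linear combination of the entries of $(\zeta,G_1,\dots,G_k)$ has the form
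\[
X=T^{-1/2}\sum_tb_t'v_t+T^{-1}\sum_{s\ne t}v_s'H_{st}v_t,\qquad\|b_t\|+\|H_{st}\|\le C .
\]
Its variance is bounded. Replace the $v_t$ by Gaussian vectors one at a time. At step $t$ we have $X=X_{-t}+T^{-1/2}\xi_t'v_t$, where
\[
\xi_t=b_t+T^{-1/2}\sum_{s\ne t}(H_{st}'+H_{ts})v_s
\]
and $(X_{-t},\xi_t)$ is independent of $v_t$. Assumption 2(b) gives $E\|Hv_s\|^4\le C\|H\|^4$, so $E\|\xi_t\|^4\le C$. The first two moments of $v_t$ match the Gaussian ones. By Taylor's formula, the step changes $Ee^{iX}$ by at most $CT^{-3/2}E\|\xi_t\|^3$. The total change is $O(T^{-1/2})$.
\end{proof}

\begin{lem}
Under Assumptions 1 and 2, if $\tilde\beta-\beta=O_p(1/T)$, then
\[
\hat M=M(\zeta)+O_p(1/T),\quad M_{\hat\Lambda}=M_\Lambda+O_p(1/T),\quad \hat U(\beta)=\hat MVB_u'M_\Lambda+O_p(\sqrt n/T).
\]
\end{lem}

\begin{proof}
The case $r=0$ is Lemma A.1. Otherwise let $Y=M_\tau[y-x\tilde\beta]$ and $Y_0=M_\tau[F]\Lambda'$. Since $M_\tau K\kappa=0$, Lemma A.1 gives $z=\|Y-Y_0\|=O_p(\sqrt n)$. The matrix $\zeta$ is asymptotically standard normal, so $s=s_r(Y_0)$ satisfies $1/s=O_p(1/(T\sqrt n))$.

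Both $\|M_{\hat F}Y\|_2$ and $\|YM_{\hat\Lambda}\|_2$ equal $s_{r+1}(Y)\le z$. Hence $\|M_{\hat F}Y_0\|_2$ and $\|Y_0M_{\hat\Lambda}\|_2$ are at most $2z$. Multiplying by the pseudo-inverse $Y_0^\dagger$ shows that the estimated singular spaces are within $2z/s=O_p(1/T)$ of those of $Y_0$. This proves the claim for $M_{\hat\Lambda}$. It also shows that $\hat F$ has a basis $M_\tau K\zeta+O_p(1/T)$. The claim for $\hat M$ follows because $(\varphi_0,K\varphi_0,\zeta,K\zeta)$ has full column rank almost surely in the limit. Finally, $Y_0=Y_0Y_0^\dagger Y_0$ gives $\|M_{\hat F}Y_0M_{\hat\Lambda}\|_2\le4z^2/s=O_p(\sqrt n/T)$. The last claim now follows from $\hat U(\beta)=\hat M(Y_0+[u])M_{\hat\Lambda}$.
\end{proof}

\paragraph{Proof of Theorem 1.}
At $b=\beta$, either pilot satisfies the condition of Lemma A.3. We have $S_{ja}(b)=\tr(\hat A_jE_aW'Z(b)')$. The identities
\[
\hat M\hat A_j=\hat A_j,\qquad \hat A_j\kappa=0,\qquad\kappa'\hat A_j=0,\qquad\tr\hat A_j=0
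\]
are exact, so all multiples of $\kappa$ drop out. Lemma A.3 gives $\hat A_j\zeta=O_p(1/T)$ and $\zeta'\hat A_j=O_p(1/T)$. Also $VB'=\zeta B_\eta B'+VB^{\circ\prime}$. Lemmas A.1 and A.3 now yield
\begin{equation}\label{score}
S_{ja}(\beta)=\sigma\tr(\hat A_jG_a)+O_p(n/T),\qquad G_a=\sigma^{-1}\{VH_aV'-(\tr H_a)I\}.
\end{equation}
The remainder is $o_p(\sigma)$.

The matrices $H_a/\sigma$ depend only on the training sample, which is independent of $V$. Apply Lemma A.2 conditionally on that sample. It shows that $(\zeta,G_1,\dots,G_k)$ is tight and has the same subsequential limits as its Gaussian counterpart. The matrix $A_j$ is an almost surely continuous function of $(M,\Xi_j)$, and $M(\zeta)$ is continuous almost everywhere. Along any such subsequence, $(S_j(\beta)/\sigma)_{j\le R}$ therefore has the same limit as a mixture of the vectors $(X_j)_{j\le R}$ of Proposition 1. That limit is exchangeable and has no ties. The rank of $S_0(\beta)$ is thus asymptotically uniform on $\{1,\dots,R+1\}$. \qed

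\paragraph{Proof of Proposition 2.}
Since $\sum_aB_aB_a'$ has trace $O(n)$, there is a nonrandom projection $\Pi$ of rank at least $n/2$ with $\|\Pi B_a\|_2\le C$ for all $a$. For a unit vector $e\in\mathbb R^k$, put $B_e=\sum_ae_aB_a$. By Lemma A.2,
\[
VB_e'\Pi B_eV'=\tr(\Pi B_eB_e')I+O_p(\sqrt n)
\]
uniformly in $e$. The trace is at least $cn/2$ by Assumption 3. So Lemma A.1 gives, with probability tending to one,
\begin{equation}\label{ident}
s_{2r+1}(M_\tau[x\delta])\ge cT\sqrt n\,\|\delta\|\quad\text{for all }\delta\in\mathbb R^k .
\end{equation}
On this event the minimizer $\tilde\beta$ exists. Comparing it with $\beta$ shows that $M_\tau[x(\beta-\tilde\beta)]$ is within $2\|[u]\|=O_p(\sqrt n)$ of a matrix of rank at most $2r$. The proposition follows from \eqref{ident}.

Now consider $\hat r$. At $b=\beta$ the distance to rank $r$ is $O_p(\sqrt n)$, and the distance to any smaller rank is of exact order $T\sqrt n$. This settles the first case. If some $b$ gives distance at most $\sqrt{nT}$ to a rank below $r$, then \eqref{ident} gives $b-\beta=O_p(T^{-1/2})$. This implies $s_r(M_\tau[F]\Lambda')=O_p(\sqrt{nT})$, so the event has vanishing probability. \qed

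\medskip
The next lemma is a one-sided bound of the type in Koltchinskii and Mendelson (2015).

\begin{lem}
Let $z_1,\dots,z_L$ be i.i.d., with $Ez_lz_l'=I$ and $E(\xi'z_l)^4\le C\|\xi\|^4$. Let $D$ be a nonrandom matrix and $\epsilon\in(0,1)$. With probability at least $1-e^{-c_\epsilon L}$,
\[
\frac1L\sum_l(\xi'Dz_l)^2\ge(1-\epsilon)\|D'\xi\|^2-C_\epsilon\frac{\|D\|^2}L\|\xi\|^2\quad\text{for all }\xi .
\]
\end{lem}

\begin{proof}
It suffices to consider $\|D'\xi\|=1$ and $\|\xi\|^2\le L/(C_\epsilon\|D\|^2)$. Let $f(x)=\min(x^2,\lambda^2)$, with $\lambda$ so large that $Ef(\xi'Dz_l)\ge1-\epsilon/3$. By symmetrization and contraction, the expected supremum over $\xi$ of $Ef-L^{-1}\sum_lf(\xi'Dz_l)$ is at most
\[
4\lambda\sup\|\xi\|\,\|D\|/\sqrt L\le4\lambda/\sqrt{C_\epsilon}.
\]
This is below $\epsilon/3$ for large $C_\epsilon$. By the bounded differences inequality, the supremum exceeds its mean by $\epsilon/3$ with probability at most $e^{-c_\epsilon L}$.
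\end{proof}

\begin{lem}
Under Assumptions 1 and 2, if $n\to\infty$, then $\|P-PM_\Lambda\|=O_p(1/q)$. Moreover $\|PDD'P\|^2=O_p(n^2/q)$ for each $D\in\{B_u,B_1,\dots,B_k\}$.
\end{lem}

\begin{proof}
On the training sample, $Px_{at}=0$ and $P(\mu_0+\rho t+\Lambda F_t+u_t)=0$. Taking Fourier transforms over that sample gives $M_\tau[F]\Lambda'P=-M_\tau[u]P$. By Lemma A.1 and the central limit theorem for $\zeta$, it follows that $P\Lambda=O_p(\sqrt n/q)$. This is the first claim.

Let $h$ be a power of two with $4\le h\le\sqrt q$, and take $L=\lfloor q/h\rfloor$ disjoint blocks of $h$ training dates. Within a block, define weights $\omega_t$ as follows. They vanish on the first quarter. On the other three quarters they are translates of one triangular bump, multiplied by $1,-2,1$. Normalize them so that $\sum\omega_t^2=1$, and extend them by zero. Then
\[
\sum_t\omega_t=\sum_tt\omega_t=0,\qquad\sum_t(\Delta\omega_t)^2\le C/h^2 .
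\]
The block sums $z_l=\sum\omega_tv_t$ satisfy the conditions of Lemma A.4.

Apply the weights to $P\Delta x_{at}=0$ if $D=B_a$, and to the equation for $u_t$ if $D=B_u$. This gives $PDz_l=e_l$, where $e_l$ has at most two parts. The first is $P$ times a weighted sum of coordinates of $\Delta\tilde w_t$, whose mean square is $O(n/h^2)$ by \eqref{bn}. The second is $-P\Lambda\sum\omega_tF_t$. Here $E\|\sum\omega_tF_t\|^2\le Ch^2$ and $\|P\Lambda\|^2h^2\le O_p(1)\,n/h^2$, because $h\le\sqrt q$. Hence
\[
L^{-1}\sum_l\|e_l\|^2\le O_p(1)\,nY_h/h^2,\qquad EY_h\le C,
\]
where the $O_p(1)$ factor does not depend on $h$.

Lemma A.4 with $\epsilon=1/2$ holds for all these $h$ at once, with probability tending to one. It gives
\[
PDD'P\le\theta_hI+2L^{-1}\sum_le_le_l',\qquad\theta_h=Cnh/q .
\]
Let $\lambda_i$ be the eigenvalues of $PDD'P$, and put $f(\theta)=\sum_i(\lambda_i-\theta)_+$. Then $f$ is decreasing, $f(0)\le Cn$ and $f(\theta_h)\le O_p(1)\,nY_h/h^2$. If $\bar h$ is the largest block length, then
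\[
\sum_i\lambda_i^2=2\int_0^\infty f\le2\theta_4f(0)+2\sum_h\theta_hf(\theta_h)+f(\theta_{\bar h})^2 .
\]
The first term is $O(n^2/q)$. The second is $O_p(n^2/q)\sum_hY_h/h=O_p(n^2/q)$. The third is $O_p(n^2/q^2)$.
\end{proof}

\paragraph{Proof of Theorem 2.}
Here $H_a=B_a^{\circ\prime}PM_\Lambda B_u^\circ$. Assumption 3 gives $\sigma^2\ge c^2(n/2-r)$, so coverage follows from Theorem 1 and Proposition 2. The definition of $d$ gives $\sigma^2\le Cnd$. For $D_1,D_2\in\{B_u,B_1,\dots,B_k\}$, Lemma A.5 gives
\begin{equation}\label{cross}
\|D_1'PD_2\|^2=\langle PD_1D_1'P,PD_2D_2'P\rangle=O_p(n^2/q).
\end{equation}
Together with $\|P-PM_\Lambda\|=O_p(1/q)$, this yields $\sigma^2=O_p(n^2/q)$. Thus $\sigma=O_p(n/\sqrt{n^*})$.

Let $W_u$ be the top $n\times n$ block of $W$, and put $\delta=\beta-b$. For any weight,
\begin{equation}\label{slope}
S_{ja}(b)=S_{ja}(\beta)+T\sum_l\delta_l\tr(\hat A_jE_aW_u'M_{\hat\Lambda}E_l'\hat A_0').
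\end{equation}
By Lemmas A.1--A.3, Lemma A.5 and \eqref{cross}, the trace equals $n\{\langle\hat A_j,\hat A_0\rangle\Gamma_{al}+o_p(1)\}$, where $\Gamma_{al}=\tr(B_a'PB_l)/n$. Assumption 3 gives $\Gamma\ge(c/2)I$. With \eqref{score}, we obtain, uniformly in $b$ and for $j\ge1$,
\[
S_0(b)-S_j(b)\ge nT\|\delta\|\big\{c(\|\hat A_0\|^2-|\langle\hat A_j,\hat A_0\rangle|)-o_p(1)\big\}-O_p(\sigma).
\]
Since $\|A_j\|=\|A_0\|$, \eqref{gap} shows that $\|\hat A_0\|^2-|\langle\hat A_j,\hat A_0\rangle|$ converges in law to an almost surely positive variable. Every $b\in\mathcal C$ has $S_0(b)\le S_j(b)$ for some $j\ge1$. Hence $\sup_{b\in\mathcal C}\|b-\beta\|=O_p(\sigma/(nT))$. The linear system defining $\hat\beta$ is nonsingular with probability tending to one, and $S_0(\hat\beta)=0$ implies $\hat\beta\in\mathcal C$. \qed

\paragraph{Proof of Theorem 3.}
Since $T_0\le T$, we may let $T$ denote the whole sample length. Take the trends and all regressors but one to be independent standard Gaussian random walks, and reveal them with their coefficients. Set the deterministic terms and initial values to zero. This leaves $y_t=\beta x_t+u_t$.

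Put $p=2T$ and $g=\min\{n,\lceil\max(4p,n/d)\rceil\}$, so that $g\le Cn^*$. Let $u_t$ and $\varepsilon_t$ be independent Gaussian white noises, each with covariance $I+(n/g-1)\Pi$. Here $\Pi$ projects on a uniformly distributed subspace of dimension $g$. The eigenvalues of this covariance lie in $[1,d]$. If $g<n$, the Beta tail bound $P(\Pi_{ii}>2g/n)\le e^{-cg}$ shows that all its diagonal entries are at most $3$ with probability tending to one. So the prior concentrates on $\mathcal P(d)$.

The $p\times n$ matrix with rows $y_t'$ and $\Delta x_t'$ equals $(I+\beta N)Z_0$, where $Z_0$ has rows $u_t'$ and $\varepsilon_t'$. The only nonzero block of $N$ is the upper right one, which takes partial sums. Thus $N^2=0$ and $\|N\|\le T$. We claim that the mixtures with slopes $0$ and $\delta$ are within total variation distance $C|\delta|T\sqrt g$. It suffices to bound the Fisher information by $CgT^2$ in an experiment that is at least as informative. If $g=n$, the information is $n\|N\|^2$.

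Let $g<n$. The mixture is invariant under right multiplication by orthogonal matrices, so the $p\times p$ Gram matrix is sufficient. Up to the factor $n/g$ it is distributed as
\[
(I+\beta N)(S+(g/n)S_1)(I+\beta N)',
\]
where $S$ and $S_1$ are independent standard Wishart matrices with $g$ and $n-g$ degrees of freedom. Reveal $S_1$. The density of $S$ is $f(S)\propto(\det S)^{(g-p-1)/2}e^{-\tr S/2}$, which is twice continuously differentiable when extended by zero. The maps $I+\beta N$ form a group and have determinant one. So at every $\beta$ the score is distributed as
\[
\tr(NS)+\tr\{(I-(g-p-1)S^{-1})D\},\qquad D=\frac g{2n}(NS_1+S_1N').
\]
The first term has second moment $g\|N\|^2$. The second is $-2$ times the derivative of $\log f$ in the direction $D$. By the information identity, its second moment given $S_1$ is
\[
2(g-p-1)E\tr(S^{-1}DS^{-1}D)\le2g\,E\tr(S^{-2}D^2)\le C\|D\|^2/g .
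\]
We used $ES^{-2}=(g-1)\{(g-p)(g-p-1)(g-p-3)\}^{-1}I$ (von Rosen, 1988). Also $ES_1^2=(n-g)(n-g+p+1)I\le n^2I$, so $E\|D\|^2\le g^2\|N\|^2$. This proves the claim.

Choose $\delta=c/(T\sqrt g)$ so that the distance is at most $1/4$. Under one of the two mixtures, any estimator then errs by at least $\delta/2$ with probability at least $3/8$. \qed

\paragraph{Proof of Theorem 4(a).}
\emph{Step 1: the weights.} We show that
\begin{equation}\label{weights}
\|\hat\Theta JB^\circ-\Theta B^\circ\|^2=o_p(n).
\end{equation}
Since $n=o(T_0)$, Proposition 2 and Lemma A.3 apply to the training sample. The detrended $F$ and $x$ there have norms $O_p(T_0)$ and $O_p(\sqrt nT_0)$. Hence
\[
\sum_t(\|\hat u_t-M_\Lambda u_t\|^2+\|\hat\varepsilon_t-\varepsilon_t\|^2)=O_p(n).
\]
Let $D=JB$, and let $z_l$ be the block sum of $h^{-1/2}v_t$. With \eqref{bn}, we get $L^{-1}\sum_l\|\hat z_l-Dz_l\|^2=O_p(n/L+n/h)=o_p(n)$.

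Among symmetric $A$ with $0\le A\le I/c$, the matrix $\hat\Theta$ minimizes $\ell(A)=\tr(A\hat\Omega A)-2\tr A$, as one checks in an eigenbasis of $\hat\Omega$. This is the score matching criterion of Hyv\"arinen (2005). Uniformly in such $A$,
\[
\tr(A\hat\Omega A)=L^{-1}\sum_l\|ADz_l\|^2+o_p(n).
\]
Apply Lemma A.4 to each row of $\hat\Theta$, with $\epsilon$ arbitrarily small. Since $n/L\to0$, this gives $\ell(\hat\Theta)\ge\|\hat\Theta D\|^2-2\tr\hat\Theta-o_p(n)$.

For an upper bound, let $\Pi_1$ project off the $O(\sqrt n)$ eigenvectors of $\Omega$ with eigenvalues above $\sqrt n$. Let $\Pi$ project off those vectors and the columns of $(\Lambda',0)'$ and $BB_\eta'$. Then $\Pi D=\Pi B^\circ$, $\|\Theta\Pi_1B^\circ\|^2\le\tr\Theta$ and $\|(\Pi_1-\Pi)B^\circ\|^2\le2r\sqrt n$. So $A^*=\Pi\Theta\Pi$ satisfies $\|A^*D\|^2\le\tr\Theta+o(n)$ and $\tr A^*=\tr\Theta-o(n)$. By Chebyshev's inequality, $\ell(\hat\Theta)\le\ell(A^*)\le-\tr\Theta+o_p(n)$. The left side of \eqref{weights} equals
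\[
\|\hat\Theta JB^\circ\|^2-2\tr(\hat\Theta J)+\tr\Theta\le\|\hat\Theta D\|^2-2\tr\hat\Theta+\tr\Theta+O(1),
\]
and the two bounds on $\ell(\hat\Theta)$ show that this is at most $o_p(n)$.

\emph{Step 2: fixed $m$.} Let $H^*=B_1^{\circ\prime}(I_n,0)\Theta B^\circ$. Then $\|H^*\|^2=\mathcal I$, $\|H^*\|_2\le C$ and $(H^*)^2=0$. Also $Cn\ge\mathcal I\ge c\tr\Omega_{uu}^{-1}\ge cn^2/\tr\Omega_{uu}$, so $\mathcal I$ is of exact order $n$. By \eqref{weights}, $H_1=H^*+o_p(\sqrt n)$, and Theorem 1 gives the coverage.

A centered Gaussian quadratic form is asymptotically normal when its operator norm is negligible relative to its standard deviation. Hence, by Lemma A.2, $G_1$ converges to a standard normal $m\times m$ matrix $\mathbb G$ independent of $\zeta$. In \eqref{slope} we may replace $E_1$ by $VB_1^{\circ\prime}$ at a cost $O_p(n/T)$. By Lemma A.2 and \eqref{weights}, the trace there equals $\mathcal I\langle\hat A_j,\hat A_0\rangle+o_p(n)$. Therefore, jointly in $j$,
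\[
S_{j1}(b)/\sqrt{\mathcal I}\overset d\longrightarrow\tr(A_j\mathbb G)+\theta\langle A_j,A_0\rangle .
\]
Given the $A_j$, the limit is normal with covariances $\langle A_j,A_l\rangle$. By \eqref{gap}, its absolute values have no ties.

\emph{Step 3: large $m$.} For $j\ne l$, $\langle A_j,A_l\rangle$ is distributed as $\tr(K'MO_1'MKO_1)$. Uniformly in $m$, $K$ is approximated in Frobenius norm by a fixed number of its blocks. After that truncation, $K'MO_1'MK$ has a fixed number of nonzero entries, each with second moment $O(1/m)$. So $\langle A_j,A_l\rangle\overset p\to0$.

Embed $\mathbb R^m$ in $\ell^2$. The vector $K\varphi_0$ and the columns of $K\zeta$ converge in norm. The columns of $(\varphi_0,\zeta)/\sqrt m$ are asymptotically orthonormal and tend weakly to zero. Since $K$ is Hilbert--Schmidt, $\|A_j\|^2=\|MK\|^2\to\|M_{(K\varphi_0,K\zeta)}K\|^2$. The Fourier coefficients of a linear trend are proportional to $K\varphi_0$. Those of a standard Brownian motion are $K$ times a standard normal sequence, plus a multiple of $K\varphi_0$. By Parseval's identity the limit is $\mathcal V$. The normalized statistics thus tend to $|\mathcal Z_0+\theta\sqrt{\mathcal V}|,|\mathcal Z_1|,\dots,|\mathcal Z_R|$, with independent standard normal $\mathcal Z_j$. Letting $R\to\infty$ gives $\pi(\theta)$. \qed

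\paragraph{Proof of Theorem 4(b).}
Take $b=0$, $\beta=\theta/(T\sqrt n)$ and $\mu_1=0$. Give $\Theta_{uu}=\Omega_{uu}^{-1}$ a Wishart prior with $\nu=16n$ degrees of freedom and mean $I$. The prior concentrates on $\mathcal G$, and $\mathcal I/n=\tr\Theta_{uu}/n\overset p\to1$. Give $\mu_0$ and $\rho$ Gaussian priors so diffuse that the fitted linear trend of $y$ is independent noise, up to $o(1)$ in total variation.

The data then reduce to $x$ and $Y=\beta X+U$, in orthonormal coordinates for the detrended series. The $T-2$ rows of $U$ are conditionally independent $N(0,\Omega_{uu})$. The columns of $X$ are i.i.d.\ $N(0,\Sigma_x)$ and independent of $U$, with $\tr\Sigma_x/T^2\to1/15$. The score of the mixture with respect to $\theta$ is
\[
\mathcal S=\frac{\tr(X\bar\Theta U')}{T\sqrt n},\qquad\bar\Theta=E(\Theta_{uu}\mid U).
\]
Given $U$, it is centered normal with variance $v=\tr(\bar\Theta^2U'\Sigma_xU)/(T^2n)$.

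The posterior is Wishart with $\bar\nu=\nu+T-2$ degrees of freedom and mean $\bar\Theta=\bar\nu(\nu I+U'U)^{-1}\le(\bar\nu/\nu)I$. Hence
\[
E(\Theta_{uu}^2\mid U)=\Big(1+\frac1{\bar\nu}\Big)\bar\Theta^2+\frac{\tr\bar\Theta}{\bar\nu}\bar\Theta\ \ge\ \Big(1+\frac{\nu\tr\bar\Theta}{\bar\nu^2}\Big)\bar\Theta^2 .
\]
By conditioning on $\Theta_{uu}$, one finds that $\tr(\Theta_{uu}^2U'\Sigma_xU)/(T^2n)$ has mean $1/15+o(1)$ and variance $O(1/n)$. Also $\tr\bar\Theta/n\overset p\to1$. Define $\gamma$ by $\gamma^{-2}=1+16/(16+1/c_1)^2$. It follows that $E(v-\gamma^2/15)_+\to0$.

Let $\psi(\theta)$ be the power of the test under the mixture. Its derivative is the expectation of the test function times $\mathcal S$. So, uniformly in $\theta$ and in real $z$,
\[
\psi'(\theta)\le E(\mathcal S-z)_++z\psi(\theta)\le E(\gamma\mathcal Z/\sqrt{15}-z)_++z\psi(\theta)+o(1).
\]
Minimizing over $z$ gives $\psi'\le(\gamma/\sqrt{15})\,\Phi'(\Phi^{-1}(\psi))+o(1)$. Thus $\Phi^{-1}(\psi)$ has derivative at most $\gamma/\sqrt{15}+o(1)$ while $\psi$ lies in a compact subset of $(0,1)$. Since $\psi(0)\le\alpha+o(1)$, we obtain $\psi(\theta)\le\Phi(\gamma\theta/\sqrt{15}-z_\alpha)+o(1)$. Some sequence of models in $\mathcal G$ with $\mathcal I/n\to1$ has power at most this average plus $o(1)$. \qed

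\paragraph{Proof of Proposition 3.}
Let $P^\circ$ project on the vectors in the range of $P$ that are orthogonal to $\Lambda$. These are the vectors orthogonal to $\Lambda$ and to the training values of $x_{at}$ and $\mu_0+\rho t+u_t$. So $P^\circ$ does not depend on $F$ and is independent of $V$. Also $P-P^\circ$ has rank at most $r$. The proof of the second claim of Lemma A.5 applies to $P^\circ$ with the trend term absent, so \eqref{cross} holds for $P^\circ$.

Put $\delta=\beta-b$ and $\Gamma_{al}=\tr(B_a'P^\circ B_l)/n$, so that $\Gamma\ge cI$ for large $n$. By Lemmas A.1 and A.2, $E_aP[y-xb]'$ equals
\[
\tr(B_a'P^\circ B_u)I+nT\{(\Gamma\delta)_aK'+o_p(\|\delta\|)\}+O_p(n/\sqrt{n^*}+n/T)
\]
plus a matrix of rank at most $r+3$, uniformly in $b$. That matrix collects the terms in $P-P^\circ$, $\tau$ and $\kappa$. Taking the skew-symmetric part removes the multiple of $I$ and at most doubles the rank. The objective at $\beta$ is therefore $O_p(n/\sqrt{n^*}+n/T)$. Since $s_{4r+13}(K)>0$, the objective at $b$ is at least $cnT\|\delta\|-O_p(n/\sqrt{n^*}+n/T)$. Comparing the two proves the result. \qed

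\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Armstrong, T., M. Weidner and A. Zeleneev (2022), Robust estimation and inference in panels with interactive fixed effects, arXiv:2210.06639.
\item Bai, J., S. H. Choi and Y. Liao (2021), Feasible generalized least squares for panel data with cross-sectional and serial correlations, \emph{Empirical Economics} 60.
\item Bai, J., C. Kao and S. Ng (2009), Panel cointegration with global stochastic trends, \emph{Journal of Econometrics} 149; arXiv:0805.1768.
\item Banerjee, A., M. Marcellino and C. Osbat (2004), Some cautions on the use of panel methods for integrated series of macroeconomic data, \emph{Econometrics Journal} 7.
\item Canay, I., J. Romano and A. Shaikh (2017), Randomization tests under an approximate symmetry assumption, \emph{Econometrica} 85.
\item Carbery, A. and J. Wright (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, \emph{Mathematical Research Letters} 8.
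\item Chudik, A., M. H. Pesaran and R. Smith (2025), Analysis of multiple long-run relations in panel data models, arXiv:2506.02135.
\item Corbae, D., S. Ouliaris and P. C. B. Phillips (2002), Band spectral regression with trending data, \emph{Econometrica} 70.
\item Driscoll, J. and A. Kraay (1998), Consistent covariance matrix estimation with spatially dependent panel data, \emph{Review of Economics and Statistics} 80.
\item Gao, J., F. Liu, B. Peng and Y. Yan (2025), Panel data estimation and inference: homogeneity versus heterogeneity, arXiv:2502.03019.
\item Groen, J. and F. Kleibergen (2003), Likelihood-based cointegration analysis in panels of vector error-correction models, \emph{Journal of Business and Economic Statistics} 21.
\item Halko, N., P.-G. Martinsson and J. Tropp (2011), Finding structure with randomness, \emph{SIAM Review} 53.
\item Huang, W., S. Jin, P. C. B. Phillips and L. Su (2021), Nonstationary panel models with latent group structures and cross-section dependence, \emph{Journal of Econometrics} 221.
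\item Hwang, J. and Y. Sun (2018), Simple, robust, and accurate $F$ and $t$ tests in cointegrated systems, \emph{Econometric Theory} 34.
\item Hyv\"arinen, A. (2005), Estimation of non-normalized statistical models by score matching, \emph{Journal of Machine Learning Research} 6.
\item Koltchinskii, V. and S. Mendelson (2015), Bounding the smallest singular value of a random matrix without concentration, \emph{International Mathematics Research Notices}.
\item Langsrud, \O. (2005), Rotation tests, \emph{Statistics and Computing} 15.
\item Mark, N., M. Ogaki and D. Sul (2005), Dynamic seemingly unrelated cointegrating regressions, \emph{Review of Economic Studies} 72.
\item M\"uller, U. and M. Watson (2008), Testing models of low-frequency variability, \emph{Econometrica} 76.
\item Ng, S. and N. Gospodinov (2026), Cross-section estimation of long-run relations using time-compressed data, arXiv:2608.25901.
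\item Peng, B., L. Su, J. Westerlund and Y. Yang (2021), Interactive effects panel data models with general factors and regressors, arXiv:2111.11506.
\item Phillips, P. C. B. and V. Solo (1992), Asymptotics for linear processes, \emph{Annals of Statistics} 20.
\item Rotar', V. (1979), Limit theorems for polylinear forms, \emph{Journal of Multivariate Analysis} 9.
\item von Rosen, D. (1988), Moments for the inverted Wishart distribution, \emph{Scandinavian Journal of Statistics} 15.
\end{list}}

\end{document}
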